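\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DP}{\texttt{DP}}
\newcommand{\Solve}{\texttt{Solve}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}

\title{PTAS for $r$-Gathering Problems on Graphs of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The min-max $r$-gathering problem asks for an assignment of users to facilities in which every facility in use serves at least $r$ users and the longest assignment distance is as small as possible. Kumabe and Maehara gave a PTAS for tree metrics, with running time $n^{O(1/\epsilon)}$. We give a PTAS for edge-weighted graphs of any fixed treewidth $w$, with running time $n^{O(w^5/\epsilon)}$. It also handles capacities, outliers and a limit on the number of open facilities. The result is best possible in two respects. Unless P=NP, no minor-closed class of unbounded treewidth allows a ratio below $3$ in polynomial time. Under the Exponential Time Hypothesis, the exponent cannot be $o(1/\epsilon)$, even on spiders. Finally, if open facilities may have as few as $\lfloor(1-\eta)r\rfloor$ users, we achieve the ratio $1+\epsilon$ in time $g(w,\epsilon,\eta)\,n^{O(1)}$.
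\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An instance $\I$ of the \emph{min-max $r$-gathering problem} consists of users $\U$ and facilities $\F$ placed in a metric space, and a positive integer $r$. An assignment $\pi\colon\U\to\F$ is feasible if every facility receives either no user or at least $r$ users. The facilities that receive users are \emph{open}. The cost of $\pi$ is $\max_u d(u,\pi(u))$, and $\OPT(\I)$ is the least cost of a feasible assignment. Such lower bounds arise in planning evacuation shelters~\cite{AN} and in anonymizing data by clustering~\cite{Agg}.

In general metrics, the best polynomial-time approximation ratio is $3$ unless P=NP~\cite{Armon}. On a line, an optimal solution can be found in linear time~\cite{SSR}. On spiders, that is, trees with at most one vertex of degree above two, the problem is tractable for a fixed number of legs~\cite{ANR,KMspider} and NP-hard in general~\cite{KMspider}. Kumabe and Maehara~\cite{KMtree} (see also \cite[Appendix~F]{KMspider}) gave a polynomial-time approximation scheme (PTAS) for trees that runs in $(|\U|+|\F|)^{O(1/\epsilon)}$ time, and ruled out a fully polynomial scheme unless P=NP. To our knowledge, theirs is still the strongest approximation scheme for the problem on graphs. The recent exact algorithm for trees by van Dijk et al.~\cite{vD} concerns a different problem, in which clusters must be connected.

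The natural next class is that of graphs of bounded treewidth. On these graphs $k$-center has an approximation scheme~\cite{KLP}, also with outliers~\cite{FV}. In those problems every user can go to a nearest open facility, so the load of a facility need not be counted.

\subsection{Our Contribution}

We extend the theorem of Kumabe and Maehara from trees to every fixed treewidth, and keep the exponent linear in $1/\epsilon$. Throughout, graphs are undirected and connected, edge lengths are non-negative rationals, and $n$ is the size of the input, in which users are listed individually.

\begin{theorem}\label{thm:ptas}
For every $w\ge1$ and $0<\epsilon\le1$, the min-max $r$-gathering problem on edge-weighted graphs of treewidth at most $w$ can be approximated within a factor of $1+\epsilon$, deterministically, in time
\[
(|\U|+1)^{O(w^5/\epsilon)}\, n^{O(1)}.
\]
\end{theorem}

The constants in the $O$-notation are absolute. The same bound holds with non-uniform lower bounds, hard capacities, outliers and a limit on the number of open facilities (Theorem~\ref{thm:variants}).

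Like the algorithm of~\cite{KMtree}, ours guesses the optimal value, rounds the distances, and counts users by dynamic programming (DP). The difficulty is the rounding. On a tree, it suffices to round the distances from a root, since they determine all other distances. This fails once the graph has cycles. The usual remedy is a tree decomposition of logarithmic depth~\cite{Lampis,KLP}, along which $O(\log n)$ rounding errors add up. Low-hop emulators~\cite{FL} reduce this loss, but it still grows with $n$. In our DP the number of distance values appears in the exponent of $|\U|$, so any such loss makes the running time superpolynomial.

We construct a family of trees with small overlap such that every distance is realized by $O(w^2)$ paths from these trees, and we round each tree separately. The hierarchy behind the construction is inspired by Simon's factorization forests~\cite{Simon}, their top-down version by Colcombet~\cite{Col}, and their use for graph decompositions by Boja\'nczyk and Pilipczuk~\cite{BP}. A related result, on integer edge lengths with additive error for graphs of bounded pathwidth, is due to Nguyen, Scott and Seymour~\cite{NSS}. Our proof does not rely on these results.

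The next theorem shows how little room Theorem~\ref{thm:ptas} leaves. Here ETH is the Exponential Time Hypothesis, and $g$ is any computable function.

\begin{theorem}\label{thm:hard}
The following hold for the min-max $r$-gathering problem.
\begin{enumerate}
\item[(a)] On spiders, there is no $(1+\epsilon)$-approximation in time $g(1/\epsilon)\,n^{O(1)}$ unless FPT=W[1], and none in time $g(1/\epsilon)\,n^{o(1/\epsilon)}$ unless ETH fails.
\item[(b)] Under ETH, on graphs of treewidth at most $w$ there is no $\frac43$-approximation in time $g(w)\,n^{o(w)}$, and no $(1+\frac1{w+2})$-approximation in time $g(w)\,n^{o(w^2)}$.
\item[(c)] On planar graphs, achieving a ratio below $3$ is NP-hard, even for $r=3$.
\end{enumerate}
\end{theorem}

Thus, under ETH, the exponent in Theorem~\ref{thm:ptas} has the optimal order for every fixed $w$, and it cannot be replaced by $O(w+1/\epsilon)$. We do not close the gap between $w$ and $w^5$. A minor-closed class of unbounded treewidth contains all planar graphs~\cite{RS}. Together with the algorithm of~\cite{Armon}, this yields a full classification of minor-closed classes.

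\begin{corollary}
Assume P$\ne$NP, and consider min-max $r$-gathering on the edge-weighted graphs of a minor-closed class. If the class has bounded treewidth, there is a PTAS. Otherwise, the best polynomial-time approximation ratio is exactly $3$.
\end{corollary}

Lastly, the exponent becomes an absolute constant if the lower bound may be missed slightly. This is also of interest on trees, where Theorem~\ref{thm:hard}(a) excludes such a running time for the exact lower bound unless FPT=W[1].

\begin{theorem}\label{thm:relaxed}
Let $0<\epsilon,\eta\le1$. Given a feasible instance $\I$ on a graph of treewidth at most $w$, one can find an assignment of cost at most $(1+\epsilon)\OPT(\I)$ in which every open facility has at least $\lfloor(1-\eta)r\rfloor$ users, in time $g(w,\epsilon,\eta)\,n^{O(1)}$ for a computable function $g$.
\end{theorem}

\subsection{Organization}

Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}. Sections~\ref{sec:search}--\ref{sec:dp} prove Theorem~\ref{thm:ptas}, and Section~\ref{sec:variants} adds further constraints. Section~\ref{sec:relaxed} proves Theorem~\ref{thm:relaxed}.

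\section{PTAS for min-max $r$-Gathering on Bounded Treewidth}

Let $G$ be the input graph and $d$ its shortest-path distance. Users and facilities are located on vertices, possibly several on the same vertex, and we assume $\U,\F\neq\emptyset$.

A \emph{tree decomposition} of $G$ is a tree $T$ with a \emph{bag} $B_x\subseteq V(G)$ for each node $x$, such that every edge lies in some bag and the nodes whose bags contain a given vertex form a non-empty subtree. Its width is $\max_x|B_x|-1$, and the treewidth of $G$ is the least possible width. We use the following standard consequence of the definition.
\begin{itemize}
\item[($*$)] The nodes whose bags meet a given path of the graph form a subtree of $T$.
\end{itemize}
Tree decompositions of digraphs refer to the underlying undirected graph.

\subsection{Hardness of the Problem}\label{sec:hard}

In \emph{bin packing}, we are given positive integers $a_1,\dots,a_m$ and must distribute them into $\kappa$ bins, each of total size at most $A$. With numbers in unary, this is W[1]-hard when parameterized by $\kappa$~\cite{JKMS}. Under ETH, it cannot be solved in time $2^{o(m)}A^{o(\kappa)}$, where $\kappa$ is treated as a constant~\cite[Theorem~1.1]{BDW}. In particular, ETH excludes time $g(\kappa)(m+A)^{o(\kappa)}$.

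Our gadget adapts the legs in the NP-hardness proof of~\cite{KMspider}. There, too, an option that reaches more of the shared users must consume more of them.

\begin{proposition}\label{prop:red}
Let $w,J\ge1$. From a bin packing instance with $wJ$ bins, one can construct, in time polynomial in $m+A+w+J$, an instance $\I$ on a graph of treewidth at most $w$ with unit edge lengths such that a packing exists if and only if $\OPT(\I)\le J+1$. For $w=1$ the graph is a spider.
\end{proposition}

\begin{proof}
We may assume that $a_i\le A$ for all $i$ and that $\sum_i a_i\le wJA$, since otherwise the answer is no. By adding items of size one, we make $\sum_i a_i=wJA$. Index the bins by pairs $(h,j)$ with $1\le h\le w$ and $1\le j\le J$. Put $R=J+1$ and $r=JA+1$. Start with vertices $o_1,\dots,o_w$ and $v_1,\dots,v_m$, and add the following.
\begin{itemize}
\item Join each $v_i$ to each $o_h$ by a new path of length $R$. For $1\le j\le J$, put a facility $f_{i,h,j}$ on this path at distance $j$ from $v_i$.
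\item Attach to each $o_h$ a pendant path of length $J$. For $1\le j\le J$, put $jA$ users on it at distance $j$ from $o_h$. They form the \emph{pool} $(h,j)$.
\item Put $r-Ja_i\ge1$ users on $v_i$, and attach to $v_i$ a pendant path of length $R+1$. For $1\le j<J$, put $a_i$ users on it at distance $R-j$ from $v_i$. Put $r$ users and a facility $e_i$ on its far end.
\end{itemize}
The graph is a subdivision of $K_{w,m}$ with pendant paths. Hence its treewidth is at most $w$, and it is a spider if $w=1$.

The users within distance $R$ of $f_{i,h,j}$ are those of the pools $(h,1),\dots,(h,j)$, those on $v_i$, and $J-j$ groups of $a_i$ users on the pendant path of $v_i$. Exactly $r-ja_i$ of them are outside the pools. The users within distance $R$ of $e_i$ are those on its pendant path, except the ones on $v_i$.

Suppose that a packing exists. Every bin is then full. If item $i$ is in bin $(h,j)$, assign to $f_{i,h,j}$ the $r-ja_i$ users just mentioned and $ja_i$ users of the pool $(h,j)$. Assign the other users on the pendant path of $v_i$ to $e_i$. Each pool is used up exactly, so this assignment is feasible and has cost at most $R$.

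Conversely, take a feasible assignment of cost at most $R$. For each $i$, the users on $v_i$ force some $f_{i,h,j}$ to be open. Choose one, and put item $i$ into bin $(h,j)$. The chosen facility takes at least $ja_i$ users from the pools $(h,1),\dots,(h,j)$. So, if $Y_{h,j}$ is the total size in bin $(h,j)$, then
\[
S_{h,s}:=\sum_{j=1}^{s} j\,(Y_{h,j}-A)\le0\qquad\text{for all $h$ and all $1\le s\le J$.}
\]
Summation by parts gives
\[
0=\sum_{h}\sum_{j}(Y_{h,j}-A)=\sum_h\Bigl(\frac{S_{h,J}}{J}+\sum_{s<J}\frac{S_{h,s}}{s(s+1)}\Bigr).
\]
Therefore every $S_{h,s}$ is zero, and $Y_{h,j}=A$ for every bin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The distances in Proposition~\ref{prop:red} are integers. Thus an approximation with $\epsilon=1/(J+2)$ decides whether $\OPT(\I)\le J+1$. For (a), take $w=1$ and $J=\kappa$. For the first claim of (b), take $w=\kappa$ and $J=1$. For the second, take $w=J=\lceil\sqrt\kappa\,\rceil$, after adding $wJ-\kappa$ bins and as many items of size $A$.

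For (c), we apply the standard reduction from exact cover by $3$-sets, which is NP-complete even when the element--set incidence graph is planar~\cite{DF}. Take this graph with unit lengths. If it is disconnected, connect its components in a tree-like way by edges of length $3$. Put a user on each element and a facility on each set, and let $r=3$. Feasible assignments of cost $1$ correspond to exact covers, and every other feasible assignment has cost at least $3$.
\end{proof}

\subsection{Algorithm. Part 1: Binary Search}\label{sec:search}

As in~\cite{KMtree}, we reduce the problem to an approximate decision procedure. For $b>0$, the oracle $\Solve(\I,b,\epsilon)$ returns either NO or a feasible assignment of cost at most $(1+\epsilon)b$. It must return an assignment whenever $\OPT(\I)\le b$.

\begin{lemma}\label{lem:search}
With $O(\log n)$ calls to $\Solve$ and polynomial additional time, one can find a feasible assignment of cost at most $(1+\epsilon)\OPT(\I)$, or decide that $\I$ is infeasible.
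\end{lemma}

\begin{proof}
Let $0=b_0<b_1<\dots<b_s$ consist of zero and all user--facility distances. If $\I$ is feasible, then $\OPT(\I)$ is on this list. We simulate the oracle at $b_0$ by calling it at $b_1/3$, or at $1$ if $s=0$. Since $\epsilon\le1$, an assignment returned by that call has cost zero.

If the answer at $b_s$ is NO, then $\I$ is infeasible. Otherwise, binary search finds an index $i$ such that the oracle returns an assignment at $b_i$, and either $i=0$ or the answer at $b_{i-1}$ is NO. In both cases $b_i\le\OPT(\I)$.
\end{proof}

\subsection{Algorithm. Part 2: Rounding Distance}\label{sec:round}

Put $k=w+1\ge2$. This subsection proves the following lemma, in which neither the error nor the width depends on $n$.

\begin{lemma}\label{lem:round}
Given $G$ and a rational $t>0$, one can compute in time $2^{O(k^3)}n^{O(1)}$ a graph $G'$ with non-negative integer edge lengths, together with a tree decomposition of width $O(k^3)$, such that $V(G)\subseteq V(G')$, $|V(G')|=O(k^3n)$, and the distance $d'$ of $G'$ satisfies
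\[
d(u,v)\le t\,d'(u,v)\le d(u,v)+32k^2t\qquad\text{for all }u,v\in V(G).
\]
\end{lemma}

Here $t$ is assumed to have bit length polynomial in $n$.

\paragraph{Layers and geodesics.}
Compute a rooted tree decomposition $T$ of $G$ with $O(|V(G)|)$ nodes and non-empty bags of size at most $k$. This takes time $2^{O(k^3)}n$~\cite{Bod}. For each vertex $v$, attach a new leaf $x_v$ with bag $\{v\}$ to a node whose bag contains $v$.

The \emph{layer} of a node $x$ is $L_x=\{x\}\times B_x$, and its elements are called \emph{ports}. Let $\Lambda$ be the graph on all ports in which $(x,u)$ and $(y,v)$ are joined by an edge of length $d(u,v)$ whenever $x$ and $y$ are adjacent in $T$. We identify $v\in V(G)$ with the port $(x_v,v)$.

\begin{lemma}\label{lem:layer}
Every walk in $\Lambda$ from $(x,u)$ to $(y,v)$ has length at least $d(u,v)$. If $x\ne y$, this length is attained by a path that consists of one port from each layer along the $x$--$y$ path of $T$.
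\end{lemma}

\begin{proof}
The first claim is the triangle inequality. We prove the second by induction on the distance between $x$ and $y$ in $T$. If they are adjacent, a single edge works. Otherwise, let $x'$ follow $x$ on the way to $y$. By ($*$), the bag $B_{x'}$ contains a vertex $u'$ of a shortest $u$--$v$ path. Then $d(u,v)=d(u,u')+d(u',v)$. Take the edge to $(x',u')$ and apply the induction hypothesis.
\end{proof}

A \emph{climb} is a path in $\Lambda$ whose every step goes from the layer of a node to the layer of its parent. A single port counts as a climb. Number the edges of $\Lambda$, and compare climbs first by length and then by the sum of $2^i$ over their edge numbers $i$. If there is a climb from $p$ to $q$, there is a unique minimum one. We denote it by $P(p,q)$ and call it a \emph{geodesic}. All geodesics can be computed in polynomial time.

Both criteria are additive, so a subpath of a geodesic is a geodesic. Consequently, two geodesics that share two ports coincide between them. Hence:
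\begin{itemize}
\item[($**$)] The ports that a geodesic $Q$ shares with another geodesic, if any, form a subpath of $Q$.
\end{itemize}
For a proper ancestor $y$ of $x$, let $\nu(x,y)$ be the maximum number of geodesics from $L_x$ to $L_y$ that pairwise share no port. Then $1\le\nu(x,y)\le k$. We compute $\nu(x,y)$ by trying at most $(k+1)^k$ families of geodesics.

\paragraph{Blocks and lines.}
For $j=1,\dots,k+1$, we partition the nodes of $T$ into subtrees, called \emph{$j$-blocks}. The \emph{top} of a block is its node closest to the root. The only $1$-block is $T$.

To split a $j$-block $C$ into $(j+1)$-blocks, process its nodes with parents before children. The top of $C$ starts a new $(j+1)$-block. For any other node $x$ of $C$, let $c$ be the top of the $(j+1)$-block containing the parent of $x$. If $\nu(x,c)\ge j+1$, then $x$ joins that block. Otherwise $x$ starts a new one. The construction has three immediate properties.
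\begin{itemize}
\item[(B1)] If $x$ lies in a $j$-block with top $c\ne x$, then $\nu(x,c)\ge j$.
\item[(B2)] Let $c'$ and $c$ be the tops of two $(j+1)$-blocks inside the same $j$-block. If the parent of $c'$ lies in the $(j+1)$-block of $c$, then $\nu(c',c)\le j$.
\item[(B3)] Every $(k+1)$-block is a single node.
\end{itemize}

For every block $C$ of every level, with top $c$, and for every port $q\in L_c$, we define a \emph{line}. It is the union of $q$ and the geodesics $P(p,q)$ over all ports $p$ in the layers of $C\setminus\{c\}$. Since suffixes of geodesics are geodesics, the line is a tree with root $q$, and its path from $p$ to $q$ is $P(p,q)$. It uses only layers of $C$. A node lies in one block per level, so \emph{each port lies on at most $k(k+1)$ lines}.

A \emph{ride} is a climb contained in some line. Subpaths of rides are rides. To \emph{cut} a path means to partition its sequence of ports into consecutive subpaths, so that successive pieces are joined by one edge. The next lemma is the key to the rounding.

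\begin{lemma}\label{lem:rides}
Every geodesic can be cut into at most $4k^2$ rides.
\end{lemma}

\begin{proof}
Let $h_{k+1}=1$ and $h_j=h_{j+1}+3j+2$. We show by downward induction on $j$ that a geodesic $Q$ from $L_x$ to $L_y$ can be cut into at most $h_j$ rides whenever $x$ and $y$ lie in a common $j$-block $C$. This suffices, because $h_1=(3k^2+7k+2)/2\le4k^2$ for $k\ge2$. If $j=k+1$, then $Q$ is a single port by (B3), and this port is itself a line.

Let $j\le k$. The path from $x$ up to $y$ passes through $(j+1)$-blocks $C_0,\dots,C_m\subseteq C$, in this order. Let $c_i$ be the top of $C_i$, and let $Q_i$ be the part of $Q$ in the layers of $C_i$. By induction, $Q_m$ can be cut into at most $h_{j+1}$ rides. So we may assume $m\ge1$, and it remains to cut $Q'=Q_0Q_1\cdots Q_{m-1}$ into at most $3j+2$ rides. For $i<m$, the geodesic $Q_i$ ends in $L_{c_i}$, so it is a ride on a line of $C_i$.

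Let $c$ be the top of $C$. As $m\ge1$, we have $x\ne c$. By (B1), there are $j$ disjoint geodesics $P_1,\dots,P_j$ from $L_x$ to $L_c$. Each is a ride on a line of $C$. By ($**$), each non-empty intersection $Q'\cap P_a$ is a subpath of both $Q'$ and $P_a$, and hence a ride. Removing these at most $j$ disjoint rides from $Q'$ leaves at most $j+1$ subpaths, which we call gaps.

We claim that a gap meets at most two of $Q_0,\dots,Q_{m-1}$. Otherwise it meets $Q_{i-1}$, $Q_i$ and $Q_{i+1}$ for some $i$, and so it contains the last port of $Q_{i-1}$ and all of $Q_i$. These ports form a geodesic from $L_{c_{i-1}}$ to $L_{c_i}$ that avoids $P_1,\dots,P_j$. Each $P_a$ also contains a geodesic between these two layers. Thus $\nu(c_{i-1},c_i)\ge j+1$, contrary to (B2).

Each gap can therefore be cut into at most two rides. In total, $Q'$ is cut into at most $j+2(j+1)=3j+2$ rides.
\end{proof}

We now apply the tree rounding of~\cite{KMtree} to a separate copy of each line. A unit charge for entering or leaving a copy ensures that no path gains from the rounding.

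\begin{proof}[Proof of Lemma~\ref{lem:round}]
Start with $\Lambda$, and replace each edge length $\ell$ by $\lceil\ell/t\rceil$. For each line $\Theta$, add a disjoint copy of $\Theta$ with the following lengths. Let $\phi(p)$ be the original length of the path in $\Theta$ from $p$ to its root, and put $\psi(p)=\lfloor\phi(p)/t\rfloor$. The copy of the edge from $p$ to its parent $p'$ in $\Theta$ gets length $\psi(p)-\psi(p')\ge0$. Finally, join each port of $\Theta$ to its copy by a \emph{transfer edge} of length $1$. The resulting graph is $G'$.

\emph{Width and size.} Give each node $x$ of $T$ the bag consisting of $L_x$, the layer of the parent of $x$ (if any), and all copies of these ports. Every edge of $G'$ lies in a bag. A port of $L_x$ and its copies occur exactly in the bags of $x$ and its children. So this is a tree decomposition, with bags of size at most $2k(1+k(k+1))=O(k^3)$. The bounds on the size and the running time follow from the construction.

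\emph{Lower bound.} A path in $G'$ between two ports consists of edges of $\Lambda$ and of excursions into copies of lines. For an edge of $\Lambda$ we have $t\lceil\ell/t\rceil\ge\ell$. Consider an excursion into the copy of $\Theta$ that starts at port $p$ and ends at port $p'$. Let $s$ be the lowest common ancestor of $p$ and $p'$ in $\Theta$. Including both transfer edges, $t$ times the length of the excursion is
\[
t\bigl(\psi(p)+1\bigr)+t\bigl(\psi(p')+1\bigr)-2t\psi(s)\ \ge\ \phi(p)+\phi(p')-2\phi(s).
\]
The right side is the original length of the $p$--$p'$ path in $\Theta\subseteq\Lambda$. Hence $t\,d'(u,v)$ is at least the original length of some $u$--$v$ walk in $\Lambda$. By Lemma~\ref{lem:layer}, this is at least $d(u,v)$.

\emph{Upper bound.} Let $u\ne v$. The path given by Lemma~\ref{lem:layer} consists of a climb from $u$ and a climb from $v$ to a common port $q$. Therefore $P(u,q)$ and $P(v,q)$ have total length at most $d(u,v)$. By Lemma~\ref{lem:rides}, together they consist of at most $8k^2$ rides and at most $8k^2$ joining edges.

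A ride from $p$ to $p'$ on a line $\Theta$ has length $\phi(p)-\phi(p')$. We follow it in the copy of $\Theta$, using two transfer edges. Multiplied by $t$, the length of this route is
\[
t\bigl(\psi(p)-\psi(p')+2\bigr)\le\phi(p)-\phi(p')+3t.
\]
Each joining edge adds an error of at most $t$. The total error is at most $8k^2(3t+t)=32k^2t$.
\end{proof}

\subsection{Dynamic Programming}\label{sec:dp}

We now implement $\Solve(\I,b,\epsilon)$. Decreasing $\epsilon$ by at most a factor of two, we may assume that $1/\epsilon$ is an integer. Apply Lemma~\ref{lem:round} with $t=\epsilon b/(32k^2)$, and put $K=\lfloor(1+\epsilon)b/t\rfloor\le64k^2/\epsilon$. For every user $u$ and facility $f$,
\begin{equation}\label{eq:sandwich}
d(u,f)\le b\quad\Longrightarrow\quad d'(u,f)\le K\quad\Longrightarrow\quad d(u,f)\le(1+\epsilon)b.
\end{equation}
So it is enough to find a feasible assignment of cost at most $K$ in $G'$, if there is one.

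We express this as a flow problem in a time-expanded digraph $H$. It has a vertex $(v,i)$ for each $v\in V(G')$ and $0\le i\le K$, and one further vertex for each user and each facility. Its arcs are:
\begin{itemize}
\item $(v,i)\to(v',i+\ell)$, for each edge $vv'$ of $G'$ of length $\ell$, taken in both directions, and each $0\le i\le K-\ell$;
\item $(v,i)\to(v,i+1)$, for each $v$ and $0\le i<K$;
\item $u\to(v,0)$ for each user $u$ on $v$, and $(v,K)\to f$ for each facility $f$ on $v$.
\end{itemize}
A user $u$ reaches a facility $f$ in $H$ if and only if $d'(u,f)\le K$. In the tree decomposition of $G'$, replace each vertex by its $K+1$ versions, and add a leaf bag of size two for each user and facility. This gives a tree decomposition of $H$ with bags of size at most
\[
\tau=O(k^3K)=O(w^5/\epsilon).
\]

A \emph{flow} gives each arc a non-negative integer. The \emph{excess} of a vertex is its inflow minus its outflow. A flow is \emph{valid} if the excess of every vertex $z$ lies in the set
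\[
X_z=\begin{cases}\{-1\}&\text{if $z$ is a user,}\\ \{0\}\cup\{r,\dots,|\U|\}&\text{if $z$ is a facility,}\\ \{0\}&\text{otherwise.}\end{cases}
\]
A valid flow decomposes into cycles and one path from each user to a facility. These paths give a feasible assignment of cost at most $K$ in $G'$. Conversely, given such an assignment, route each user along a simple path of $H$. The result is a valid flow that is \emph{small}, meaning that every vertex has inflow and outflow at most $|\U|$.

Convert the decomposition of $H$ into a nice one of the same width, with empty root and leaf bags and exactly one introducing node for each arc~\cite[Section~7.3]{book}. For a node $x$ and a vector $Z$ with one entry in $\{-|\U|,\dots,|\U|\}$ for each vertex in the bag of $x$, we compute a Boolean value $\DP[x][Z]$. Vectors outside this range count as false. Below, $y$ and $y'$ denote children of $x$, and $\mathbf 1_z$ is the unit vector of $z$. The value $\DP[x][Z]$ is true in exactly the following cases.
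\begin{itemize}
\item $x$ is a leaf.
\item $x$ introduces the vertex $z$, $Z_z=0$, and $\DP[y]$ is true on the restriction of $Z$.
\item $x$ introduces the arc $z\to z'$, and $\DP[y][Z+a\mathbf 1_z-a\mathbf 1_{z'}]$ is true for some $a\in\{0,\dots,|\U|\}$.
\item $x$ forgets the vertex $z$, and $\DP[y]$ is true on an extension of $Z$ whose entry at $z$ lies in $X_z$.
\item $x$ is a join node, and $Z=Z_1+Z_2$ with both $\DP[y][Z_1]$ and $\DP[y'][Z_2]$ true.
\end{itemize}

By induction, a true entry $\DP[x][Z]$ is witnessed by a flow on the arcs introduced in the subtree of $x$, with excess $Z$ on the bag and excess in $X_z$ at every vertex $z$ already forgotten. So if the root entry is true, backtracking yields a valid flow.

Conversely, take a small valid flow. Its restriction to any set of arcs has all excesses between $-|\U|$ and $|\U|$. By induction, its restriction to the arcs introduced in the subtree of $x$ has an excess vector on which $\DP[x]$ is true. In particular, the root entry is true.

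Each node is processed in time $(2|\U|+1)^{O(\tau)}$, and the number of nodes is polynomial in $n$ and $\tau$. The factor $2^{O(k^3)}$ from Lemma~\ref{lem:round} is absorbed in this bound. Hence $\Solve$ runs in time $(|\U|+1)^{O(w^5/\epsilon)}n^{O(1)}$. With Lemma~\ref{lem:search}, this proves Theorem~\ref{thm:ptas}.

\subsection{Variants}\label{sec:variants}

On trees, Kumabe and Maehara~\cite{KMtree} also treat outliers and a limit on the number of open facilities, by adding counters to their DP. The same idea works here, and the flow formulation allows arbitrary restrictions on the loads.

\begin{theorem}\label{thm:variants}
Suppose that each facility $f$ has its own set $X_f\subseteq\{0,\dots,|\U|\}$ of permitted loads, that at most $\alpha$ facilities may be open, and that at most $\beta$ users may stay unassigned. On graphs of treewidth at most $w$, the least possible maximum assignment distance can be approximated within $1+\epsilon$ in time $(|\U|+1)^{O(w^5/\epsilon)}n^{O(1)}$, for $0<\epsilon\le1$, with all constraints satisfied exactly.
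\end{theorem}

\begin{proof}
Lemma~\ref{lem:search} and \eqref{eq:sandwich} do not depend on the constraints. In the DP, use the given sets $X_f$, and put $X_u=\{-1,0\}$ for each user $u$. Add two counters to each state: the number of forgotten facilities with positive excess, and the number of forgotten users with excess zero. They are updated at forget nodes and added at join nodes. Each vertex is forgotten exactly once, so the counts are correct. Accept at the root if they are at most $\alpha$ and $\beta$, respectively. The running time grows by a polynomial factor.
\end{proof}

In particular, capacitated $k$-center and capacitated $k$-supplier with outliers have a PTAS for every fixed treewidth, with the number of centers part of the input. This complements the result of Feldmann and Vu~\cite{FV} that capacitated $k$-center has no fixed-parameter approximation scheme for the parameter treewidth unless FPT=W[1].

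\section{Faster Algorithm for a Relaxed Variant}\label{sec:relaxed}

To prove Theorem~\ref{thm:relaxed}, we combine the digraph $H$ with Lampis's technique of storing counts approximately on a decomposition of logarithmic depth~\cite{Lampis}. We may assume that $1/\eta$ is an integer. By \eqref{eq:sandwich} and the search in Lemma~\ref{lem:search}, it suffices to prove the following lemma. Call an assignment \emph{admissible} if every user reaches its facility in $H$.

\begin{lemma}
In time $(\tau/\eta)^{O(\tau^2)}n^{O(1)}$, one can either conclude that no feasible assignment is admissible, or find an admissible assignment in which every open facility has at least $\lfloor(1-\eta)r\rfloor$ users.
\end{lemma}

\begin{proof}
Let $N=|V(H)|$. By~\cite{BH}, we can turn the decomposition of $H$, in polynomial time, into a rooted binary one of depth $O(\log N)$ with bags $B^*_x$ of size at most $3\tau$.

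We build an acyclic digraph $H^*$ with \emph{inner} vertices $(x,z)^\uparrow$ and $(x,z)^\downarrow$ for all nodes $x$ and all $z\in B^*_x$. For $z\in B^*_x$ and $z'\in B^*_y$ such that $z$ reaches $z'$ in $H$ (possibly $z=z'$), add the arc
\begin{itemize}
\item $(x,z)^\uparrow\to(y,z')^\uparrow$ if $y$ is the parent of $x$,
\item $(x,z)^\uparrow\to(y,z')^\downarrow$ if $y=x$,
\item $(x,z)^\downarrow\to(y,z')^\downarrow$ if $y$ is a child of $x$.
\end{itemize}
For each user $u$, choose a node $x$ with $u\in B^*_x$ and add a source $u$ with the arc $u\to(x,u)^\uparrow$. For each facility $f$, choose a node $y$ with $f\in B^*_y$ and add a sink $f$ with the arc $(y,f)^\downarrow\to f$.

If $u$ reaches $f$ in $H^*$, it clearly does so in $H$. The converse follows from ($*$) as in Lemma~\ref{lem:layer}: move along the tree from $x$ to $y$, and pick in each bag a vertex on a directed path from the previously picked vertex to $f$, ending with $f$ itself. Every directed path of $H^*$ has at most $D=O(\log N)$ arcs.

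Put $\gamma=\eta/D$ and
\[
\Gamma=\{0\}\cup\{(1+\gamma)^i: 0\le i\le\lceil\log_{1+\gamma}|\U|\rceil\}.
\]
Then $|\Gamma|=O(\eta^{-1}\log^2N)$. We look for a labeling $\lambda$ of the arcs of $H^*$ by elements of $\Gamma$ such that
\begin{itemize}
\item[(i)] the arc leaving each user has label $1$;
\item[(ii)] the arc entering each facility has label $0$ or at least $r$;
\item[(iii)] at each inner vertex, the sums $\lambda_{\rm in}$ and $\lambda_{\rm out}$ of the incoming and outgoing labels satisfy $\lambda_{\rm out}\le(1+\gamma)\lambda_{\rm in}$, and $\lambda_{\rm out}>0$ whenever $\lambda_{\rm in}>0$.
\end{itemize}
The inner vertices of one node are incident with $O(\tau^2)$ arcs. Each condition involves only the arcs of one node, and only adjacent nodes share arcs. So a bottom-up pass over all labelings of the arcs of each node finds $\lambda$, if it exists, in time $|\Gamma|^{O(\tau^2)}N^{O(1)}$. Since $(\ln N)^a\le a!\,N$ for every positive integer $a$, this is within the claimed bound.

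Suppose that some feasible assignment is admissible. Route each user along a path of $H^*$, and round the number of users on each arc up to an element of $\Gamma$. This leaves $0$ and $1$ unchanged and increases each value by a factor of at most $1+\gamma$, so (i)--(iii) hold. Hence, if no labeling exists, no feasible assignment is admissible.

Now suppose that we have found $\lambda$. Send one unit of mass from each user, and split the mass at each inner vertex in proportion to the outgoing labels. Mass moves only on arcs with positive labels, and by (iii) it never gets stuck. So it all arrives in the set $\F^+$ of facilities whose arcs have positive labels.

We claim that an arc $a$ carries mass at least $(1+\gamma)^{-i}\lambda(a)$, where $i$ is the largest number of arcs on a directed path ending with $a$. This is clear if $a$ leaves a user or $\lambda(a)=0$. Otherwise, by induction, the tail of $a$ receives mass at least $(1+\gamma)^{-(i-1)}\lambda_{\rm in}$. It passes on the fraction $\lambda(a)/\lambda_{\rm out}$ of this mass to $a$, and (iii) gives the claim. By (ii), each facility of $\F^+$ therefore receives mass at least
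\[
(1+\gamma)^{-D}r\ge e^{-\eta}r\ge(1-\eta)r.
\]

We have obtained a fractional assignment of the users to facilities of $\F^+$ that they reach in $H$, with every load at least $\lfloor(1-\eta)r\rfloor$. These conditions define a bipartite flow problem with integer bounds. It thus has an integral solution, which we find in polynomial time and return.
\end{proof}

\end{document}
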